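# The Information Complexity of Optimal Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wrapper selects features by training a classifier on various subsets of them. We ask how many trainings are needed to find the best $m$ of $d$ features, when each training returns the linear classifier that minimizes a convex risk, together with that risk. The answer depends on whether the loss is a polynomial. For every non-polynomial loss, including the hinge, logistic and exponential losses, exactly $\binom dm$ trainings are needed. For a polynomial loss of degree $k$, $O(d^k)$ trainings always suffice, and the optimal number is $\Theta(d^{k-1})$ when $k\le m\le d-k$ and no fitted coefficient vanishes. For the square loss the worst case number lies between $d-1$ and $d+1$. The same holds for the Bayes error of two Gaussian classes with a common covariance, where exhaustive search has commonly been regarded as unavoidable. We also treat inexact training, approximate selection, and wrappers that see only error rates.

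## 1. Introduction

Can the best $m$ of $d$ features be found without trying all $\binom dm$ subsets? Cover and Van Campenhout (1977) showed that the Bayes errors of subsets of measurements can occur in any order compatible with inclusion; see also Van Campenhout (1980) and Devroye, Györfi and Lugosi (1996, Chapter 32). This is usually taken to mean that optimal selection requires exhaustive search, even for normal classes (cf. Jain, Duin and Mao, 2000).

That argument concerns orderings of Bayes errors. A wrapper (Kohavi and John, 1997) runs a particular learning algorithm, and each run returns a fitted classifier and a numerical risk. These may carry information about subsets that were never tried.

The known positive results do not decide how much information this is. Branch and bound (Narendra and Fukunaga, 1977) is exact, but can take exponentially many trainings. Greedy selection has approximation guarantees under conditioning assumptions (Das and Kempe, 2011; Elenberg, et al., 2018). Nilsson, et al. (2007) find a minimal subset that loses no accuracy, which is a different task from finding the best subset of a given size. To our knowledge, the number of trainings needed for exact selection has not been determined for any of the standard convex losses.

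### 1.1 Training as an information operation

We use the framework of information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988). The selection procedure does not see the data. It may adaptively *call* any subset of the features, of any size, and it receives the risk minimizer on that subset and its risk. As in Kon (2012), such an optimization has unit cost. A problem is *regular* if no fitted coefficient is exactly zero. Precise definitions are in Section 2.

**Theorem 1.1:** *Let $L$ be an admissible loss and $1\le m\le d-1$. The number of calls needed to find a best $m$-subset is as follows.*

*(a) If $L$ is not a polynomial, it is exactly $\binom dm$, even for regular problems.*

*(b) If $L$ is a polynomial of degree $k$, it is at most $\binom{d+k}{k}$. For regular problems and $k\le m\le d-k$ it lies between*

$$\frac1d\left[\binom dk-1\right]\sim\frac{d^{k-1}}{k!}\qquad\text{and}\qquad\binom{d+k}{k}-\binom dk\sim\frac{k^2d^{k-1}}{k!}.$$

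*(c) If $L$ is quadratic, it lies between $d-1$ and $d+1$, with no regularity assumption. The same bounds hold for the Bayes error of the classes $N(\pm\mu,K)$.*

The procedures that give the upper bounds determine the risks of all $2^d$ subsets.

### 1.2 Methods and scope

For a polynomial loss, the risk is a polynomial in the weights whose coefficients are finitely many moments. Kon (2012, Section 5) uses this expansion to bound estimation error. Here we use it to turn each training into linear equations for the moments. Querying only where the answer is still uncertain is the idea behind eluder dimension bounds (Russo and Van Roy, 2013).

Part (a) uses the classical device of annihilating ridge functions by directional operators (Diaconis and Shahshahani, 1984). The resulting dichotomy resembles the one for activation functions in Leshno, et al. (1993).

We count trainings only. The remaining computation may be exponential, as one expects from the NP-hardness of sparse approximation (Natarajan, 1995). Two questions are left open. For irregular problems and $k\ge4$ our bounds differ by a factor of order $d$. For wrappers that see only exact Bayes errors, our Gaussian upper bound holds for almost all parameters, and we do not know the worst case.

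## 2. Notation and definitions

### 2.1 Loss, information, complexity

**Loss and risk:** A loss $L:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, grows at most exponentially, and is differentiable at $0$ with $L'(0)<0$. Apart from the growth condition, these are the convex classification-calibrated losses (Bartlett, Jordan and McAuliffe, 2006). We write $L'$ for the right derivative.

For an example $(x,y)\in\mathbb R^d\times\{\pm1\}$ let $z=yx$. A *problem* is a distribution $\rho$ of $z$, and its risk is

$$R(w)=E_\rho L(w\cdot z).$$

Unless stated otherwise, problems belong to the class $\mathcal P$ of distributions with a positive density and with $Ee^{c|z|}<\infty$ for all $c$.

**Lemma 2.1:** *For $\rho\in\mathcal P$, the risk is strictly convex, tends to infinity with $|w|$, and is differentiable, with $\nabla R(w)=E[L'(w\cdot z)z]$.*

**Proof:** For each $w$, the loss is almost surely differentiable at $w\cdot z$, so the last claim follows by dominated convergence. Since $L(t)\ge|L'(0)|(-t)_+$ and the density is positive, $R(w)\ge c|w|$ for some $c>0$.

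Suppose $R$ is affine on a segment $[w,w']$ with $w\ne w'$. Then $L$ is affine between $w\cdot z$ and $w'\cdot z$ for almost every $z$, and by continuity for every $z$. Hence $L$ is affine on each half-line, and so on $\mathbb R$, since it is differentiable at $0$. This contradicts $L\ge0$ and $L'(0)<0$. □

**Information:** For $S\subset[d]=\{1,\dots,d\}$, let $\mathbb R^S$ be the space of vectors supported in $S$, and $\mathbf 1_S$ the indicator vector of $S$. A call to $S$ returns

$$N_S\rho=(w_S,r_S),\qquad w_S=\arg\min_{w\in\mathbb R^S}R(w),\qquad r_S=R(w_S).$$

By Lemma 2.1, for $w\in\mathbb R^S$ we have $N_S\rho=(w,r)$ if and only if

$$R(w)=r,\qquad\partial_jR(w)=0\quad(j\in S).\tag{2.1}$$

These equations are linear in $R$. We say a function $\Psi$ is *flat at $(S,w)$* if it satisfies their homogeneous form: $\Psi(w)=0$ and $\partial_j\Psi(w)=0$ for $j\in S$. A problem is *regular* if $w_S$ has support exactly $S$ for every $S$.

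**Complexity:** A procedure chooses each call as an arbitrary function of the earlier answers. It must output an $m$-set $T$ with $r_T=\min_{|S|=m}r_S$. The complexity of a class of problems is the least worst case number of calls among deterministic procedures that are correct on the class. A problem is *consistent* at a given stage if it would have produced the answers received so far.

We omit an intercept to simplify notation. Including one changes $d$ to $d+1$ in the dimension counts of the upper bounds. The lower bounds are unaffected, since the optimal intercept is $0$ when $y$ is a fair sign independent of $z$.

### 2.2 Perturbations of a Gaussian problem

Let $\rho_0=N(\mathbf 1,I)$, with density $p_0$ and risk $R_0$. This describes two Gaussian classes with independent, equally informative features. By symmetry and uniqueness its minimizers are

$$w_S^0=c_{|S|}\mathbf 1_S.$$

Here $c_{|S|}\ne0$ for $S\ne\emptyset$, because $\partial_jR_0(0)=L'(0)\ne0$. Thus $\rho_0$ is regular, and all its $m$-sets have the same risk.

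For a continuous, compactly supported $h$ with $\int h=0$, define

$$\Psi_h(w)=\int L(w\cdot z)h(z)\,dz.$$

For small $|\eta|$, the function $p_0+\eta h$ is the density of a problem $\rho_\eta\in\mathcal P$ with risk $R_0+\eta\Psi_h$.

**Lemma 2.2:** *For small $|\eta|$ the problem $\rho_\eta$ is regular, and*

$$r_S(\rho_\eta)=r_S(\rho_0)+\eta\Psi_h(w_S^0)+o(\eta).\tag{2.2}$$

*Suppose that $\Psi_h$ is flat at $(S,w_S^0)$ for every $S$ that a procedure calls on $\rho_0$, and that $\Psi_h(w_S^0)$ is not constant over the $m$-sets $S$. Then the procedure fails on $\rho_\eta$ for some arbitrarily small $\eta$.*

**Proof:** For small $|\eta|$ the risks are at least $R_0/2$, and they converge locally uniformly to $R_0$ as $\eta\to0$. Hence the minimizers $w_S^\eta$ converge to $w_S^0$, which gives regularity. Comparing each risk at the two minimizers gives

$$\eta\Psi_h(w_S^\eta)\le r_S(\rho_\eta)-r_S(\rho_0)\le\eta\Psi_h(w_S^0),$$

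and (2.2) follows.

By (2.1), the procedure receives the same answers on $\rho_\eta$ as on $\rho_0$, so it has the same output $T$. Choose an $m$-set $T'$ with $\Psi_h(w_{T'}^0)\ne\Psi_h(w_T^0)$. By (2.2), $T'$ is strictly better than $T$ for small $\eta$ of the appropriate sign. □

## 3. Non-polynomial losses: exhaustive search

### 3.1 Exact selection

We construct a perturbation that changes the answer to one call and to no other. Let $\Delta_af(z)=f(z+a)-f(z)$. We use Fréchet's theorem: if $f$ is continuous on $\mathbb R$ and $\Delta_s^nf\equiv0$ for every $s$, then $f$ is a polynomial of degree less than $n$.

**Lemma 3.1:** *Suppose $L$ is not a polynomial, and let $T\ne\emptyset$. There is an $h$ such that $\Psi_h(w_T^0)\ne0$, while $\Psi_h$ and $\nabla\Psi_h$ vanish at $w_S^0$ for every $S\ne T$.*

**Proof:** For $S\ne T$ the vector $w_T^0$ is not a multiple of $w_S^0$. So there is an $a_S\in\mathbb R^d$ with

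$$a_S\cdot w_S^0=0,\qquad a_S\cdot w_T^0=1.$$

For $s\in\mathbb R$ form the product of commuting operators

$$\mathcal D=\prod_{S\ne T}\Delta_{sa_S}^2.$$

Let $\ell$ be an affine function and $g$ an arbitrary function. Then $\ell(z)g(w_S^0\cdot z)$ is affine on every line parallel to $a_S$, so $\mathcal D$ annihilates it. In particular $\mathcal D$ annihilates

$$1,\qquad L(w_S^0\cdot z),\qquad z_jL'(w_S^0\cdot z)\qquad(S\ne T,\ j\in[d]).\tag{3.1}$$

On the other hand, $\mathcal D$ maps $L(w_T^0\cdot z)$ to $(\Delta_s^nL)(w_T^0\cdot z)$, where $n=2(2^d-1)$. By Fréchet's theorem we can choose $s$ so that this continuous function is nonzero, with constant sign, on some ball.

Let $\varphi\ge0$ be a nonzero continuous function supported in that ball. Define $h$ by $\int fh=\int(\mathcal Df)\varphi$, so that $h$ is a finite combination of translates of $\varphi$. Then $\Psi_h(w_T^0)\ne0$. By (3.1), $\int h=0$, and $\Psi_h$ and $\nabla\Psi_h$ vanish at the other points $w_S^0$. □

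**Theorem 3.2:** *If $L$ is not a polynomial, the complexity is exactly $\binom dm$. This remains true for the class of regular problems whose densities are within a factor $1\pm\epsilon$ of $p_0$, for any $\epsilon>0$. A randomized procedure making at most $q$ calls succeeds with probability at most $(q+1)/\binom dm$ on some problem of this class.*

**Proof:** Calling every $m$-set suffices. If a procedure run on $\rho_0$ omits an $m$-set $T$, then Lemmas 3.1 and 2.2 show that it fails on some problem of the class.

The same lemmas give, for each $m$-set $T$, a problem $\rho_T$ in the class for which $T$ is the unique best $m$-set and $N_S\rho_T=N_S\rho_0$ for all $S\ne T$. Fix the random choices of a procedure and run it on $\rho_0$. It fails on $\rho_T$ unless $T$ is called or output in this run. Averaging over $T$ and over the random choices proves the last claim. □

Since $\mathcal D$ annihilates every function of $w_S^0\cdot z$, the whole distribution of the fitted margin is unchanged for $S\ne T$. The lower bound therefore persists if each call also reports the misclassification rate.

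### 3.2 Approximate selection for SVM

The differences of risk in Theorem 3.2 may be very small. For the support vector machine (SVM) they can be made nearly as large as possible. In this subsection we allow finitely supported distributions, and a call returns the minimizer of least norm.

**Theorem 3.3:** *Suppose $L$ vanishes on a half-line $[a,\infty)$, as the hinge and squared hinge losses do. Let $\epsilon>0$. For any procedure making at most $\binom dm-2$ calls, there is a problem on which its output has risk at least $L(0)-\epsilon$, although some $m$-set has risk $0$.*

**Proof:** For $|A|\le m$ let $z_A=-\mathbf 1_A+M\mathbf 1_{[d]\setminus A}$. Give these points masses $p_A\ge0$ with sum $\beta$. Give the point $\mathbf 1$ mass $2\beta$, and the point $\lambda\mathbf 1$ mass $1-3\beta$. The positive constants $\beta,\lambda,M$ will be chosen in this order. Put $P(S)=\sum_{A\supset S}p_A$.

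Let $S\ne\emptyset$, $w\in\mathbb R^S$ and $t=\mathbf 1\cdot w$. Dropping the terms with $A\not\supset S$ gives

$$R(w)\ge f_S(t):=P(S)L(-t)+2\beta L(t)+(1-3\beta)L(\lambda t).\tag{3.2}$$

Since $f_S'(0)<0$, the function $f_S$ has a least minimizer $t_S>0$. At $w=t_S\mathbf 1_S/|S|$ each dropped point has margin at least $t_S(M-m)/d$. For large $M$ this exceeds $a$, and (3.2) is an equality. Thus the call returns $(t_S\mathbf 1_S/|S|,\ f_S(t_S))$, which depends on the masses $p_A$ only through $P(S)$.

In the reference problem all the $p_A$ equal the same $p>0$. For an $m$-set $T$, form a second problem by changing the masses of the sets $A\subset T$ to

$$p_A=p\big(1-(-1)^{|T\setminus A|}\big)\ge0.$$

By inclusion and exclusion, this changes $P(T)$ from $p$ to $0$, and leaves every other $P(S)$ unchanged, including the total mass $P(\emptyset)$. Take $M$ large enough for all these finitely many problems. Then only the answer to $T$ changes, and the new risk of $T$ is $0$.

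For any other $m$-set $S$ we have $pL(-t_S)\le f_S(0)\le L(0)$, so $t_S$ is bounded independently of $\lambda$. Choosing $\beta$ and then $\lambda$ small gives $r_S\ge(1-3\beta)L(\lambda t_S)\ge L(0)-\epsilon$. Finally, take $T$ to be an $m$-set that is neither called nor output on the reference problem. □

## 4. Polynomial losses: polynomial complexity

In this section $L(t)=\sum_{i\le k}a_it^i$ with $a_k\ne0$. Then

$$R(w)=\sum_{|\alpha|\le k}a_{|\alpha|}\frac{|\alpha|!}{\alpha!}E(z^\alpha)\,w^\alpha.\tag{4.1}$$

So every risk lies in the space $\Pi_k$ of polynomials of degree at most $k$, which has dimension $D=\binom{d+k}k$.

### 4.1 Complexity estimates

Let $\mathcal A$ be the affine space of polynomials in $\Pi_k$ that satisfy the equations (2.1) for the calls made so far.

**Lemma 4.1:** *At any stage, at most $\dim\mathcal A$ further calls determine all the risks $r_S$. In particular, $D$ calls always suffice.*

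**Proof:** As long as two consistent problems have different values of some $r_S$, call such an $S$. The risks of both problems lie in $\mathcal A$. At least one of them violates the new equations (2.1), since these determine $r_S$. Thus $\dim\mathcal A$ decreases. The space never becomes empty, because it contains the true risk. □

This argument extracts only one new equation from each call. For regular problems, a fixed family of calls yields on the order of $d$ independent equations each. Define families of subsets of $[n]$ by $\mathcal F(n,1)=\{[n]\}$, $\mathcal F(0,k)=\{\emptyset\}$, and

$$\mathcal F(n,k)=\mathcal F(n-1,k)\ \cup\ \{S\cup\{n\}:S\in\mathcal F(n-1,k-1)\}\qquad(n\ge1,\ k\ge2).$$

By Pascal's rule, $|\mathcal F(n,k)|=\sum_{i<k}\binom ni$.

**Lemma 4.2:** *For each $S\in\mathcal F(n,k)$, let $u_S\in\mathbb R^n$ have support exactly $S$. A multilinear polynomial $\Psi$ of degree at most $k$ that is flat at every $(S,u_S)$ is zero.*

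**Proof:** If $n=0$, then $\Psi$ is a constant that vanishes. If $k=1$, it is an affine function that vanishes with its gradient at one point.

Otherwise write $\Psi=\Psi_0+w_n\Psi_1$, where $\Psi_0$ and $\Psi_1$ do not involve $w_n$. By induction, the sets not containing $n$ give $\Psi_0=0$. At each remaining point $w_n\ne0$. So flatness of $w_n\Psi_1$ implies flatness of $\Psi_1$ at the point obtained by deleting the last coordinate. Since $\Psi_1$ has degree at most $k-1$, induction gives $\Psi_1=0$. □

**Theorem 4.3:** *For regular problems, $\binom{d+k}k-\binom dk$ calls determine all the risks $r_S$.*

**Proof:** First call the sets in $\mathcal F(d,k)$. By Lemma 4.2, the space of differences of elements of $\mathcal A$ then contains no nonzero multilinear polynomial. Hence

$$\dim\mathcal A\le D-\sum_{i\le k}\binom di.$$

Now apply Lemma 4.1, and add the $\sum_{i<k}\binom di$ calls already made. □

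Regularity holds for almost every value of the moments. Indeed, fix the part $\widetilde R$ of (4.1) of degree at least two. If the $j$th coordinate of $w_S$ vanishes, where $j\in S$, then $-a_1E(z_S)$ lies in the image of $\mathbb R^{S\setminus\{j\}}$ under the polynomial map $(\partial_i\widetilde R)_{i\in S}$. This image is a null set, and $a_1=L'(0)\ne0$.

### 4.2 Optimality

We use a theorem of Gottlieb (1966): for $k\le m\le d-k$, the inclusion matrix between the $k$-subsets and the $m$-subsets of $[d]$ has rank $\binom dk$ over $\mathbb R$.

**Theorem 4.4:** *For $k\le m\le d-k$, a procedure that is correct on all regular problems makes at least $\big(\binom dk-1\big)/d$ calls on $\rho_0$.*

**Proof:** Monomials are linearly independent on a ball. So we can prescribe the moments of order at most $k$ of a continuous, compactly supported $h$. Set all of them to zero except the multilinear moments of order $k$. By (4.1), every polynomial

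$$\Psi(w)=\sum_{|A|=k}\theta_A\prod_{j\in A}w_j$$

arises as $\Psi_h$ in this way. These polynomials form a space of dimension $\binom dk$.

On an $m$-set $S$ we have $\Psi(w_S^0)=c_m^k\sum_{A\subset S}\theta_A$. By Gottlieb's theorem, those $\Psi$ for which this is independent of $S$ form a subspace of dimension one.

Flatness at $(S,w_S^0)$ imposes at most $|S|\le d$ linear conditions, because Euler's identity makes the value vanish when the derivatives do. If the procedure makes $q$ calls and $qd\le\binom dk-2$, the polynomials flat at all of them form a space of dimension at least two. One of these is not constant over the $m$-sets, and Lemma 2.2 applies. □

This completes the proof of Theorem 1.1(b).

## 5. The square loss and Gaussian classes

### 5.1 Worst case complexity

After rescaling and adding a constant, any admissible quadratic loss becomes $L(t)=(1-t)^2$. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, and define the symmetric bilinear form

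$$H(u,v)=E\Big[\Big(u_0-\sum_{j\ge1}u_jz_j\Big)\Big(v_0-\sum_{j\ge1}v_jz_j\Big)\Big].$$

Then $u_S=e_0+w_S$ is the unique vector in $e_0+\mathbb R^S$ such that

$$H(u_S,e_j)=0\qquad(j\in S),\tag{5.1}$$

and $r_S=H(u_S,e_0)$.

**Theorem 5.1:** *For the square loss, $d+1$ calls determine all the pairs $(w_S,r_S)$, for every problem in $\mathcal P$.*

**Proof:** We maintain a subspace $U\subset\mathbb R^{d+1}$, initially $\{0\}$, such that the functional $H(u,\cdot)$ is known for each $u\in U$. Using (5.1) we can then decide, without a call, whether $u_S\in U$. If it is, we can compute $w_S$ and $r_S$.

Suppose some $u_S$ is not in $U$. Choose such an $S$ that is maximal under inclusion, and call it. For $j\notin S$, maximality gives $u_{S\cup\{j\}}\in U$. The $j$th coordinate of this vector is nonzero, since otherwise it would satisfy the conditions that define $u_S$. Therefore

$$\mathbb R^{d+1}=U+\mathbb Re_0+\mathbb R^S.$$

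The functional $H(u_S,\cdot)$ is known on $U$ by symmetry, equals $r_S$ at $e_0$, and vanishes on $\mathbb R^S$. So it is known everywhere, and we may adjoin $u_S$ to $U$. Each call thus raises $\dim U$ by one. □

**The Gaussian case:** Let the classes be equally likely, with distributions $N(\pm\mu,K)$ and $K$ positive definite. Write

$$J(S)=\mu_S^TK_S^{-1}\mu_S,$$

where $K_S$ is the principal submatrix on $S$. The Bayes error of $S$ is the probability that a standard normal variable exceeds $\sqrt{J(S)}$, and the log-likelihood ratio is $2x_S^TK_S^{-1}\mu_S$.

The square loss has risk $(1-\mu\cdot w)^2+w^TKw$, so

$$w_S=\frac{K_S^{-1}\mu_S}{1+J(S)},\qquad r_S=\frac1{1+J(S)}.$$

A call is therefore equivalent to a report of the log-likelihood ratio and the Bayes error of $S$. Minimizing $r_S$ is the same as minimizing the Bayes error.

**Theorem 5.2:** *For these Gaussian problems, the complexity of finding an $m$-set of least Bayes error lies between $d-1$ and $d+1$.*

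**Proof:** The upper bound is Theorem 5.1. Suppose that on $\mu=\mathbf 1$, $K=I$ a procedure makes at most $d-2$ calls and outputs $T$. Choose $a\ne0$ orthogonal to $\mathbf 1_T$ and to $\mathbf 1_S$ for every called $S$. Replace $K$ by $I-\eta aa^T$, with $\eta>0$ small.

For these sets we still have $K_S\mathbf 1_S=\mathbf 1_S$. So the answers are unchanged, and $J(T)=m$. The indicator vectors of the $m$-sets span $\mathbb R^d$, so some $m$-set $T'$ has $a\cdot\mathbf 1_{T'}\ne0$. Then

$$J(T')=m+\frac{\eta\,(a\cdot\mathbf 1_{T'})^2}{1-\eta|a_{T'}|^2}>m,$$

and the procedure fails. □

This proves Theorem 1.1(c).

### 5.2 Information consisting of error rates alone

Suppose now that a call on a Gaussian problem returns only the Bayes error, or equivalently $J(S)$. Recovering the problem from such values resembles the recovery of a symmetric matrix from its principal minors (Rising, Kulesza and Taskar, 2015).

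**Theorem 5.3:** *Let $d\ge3$. For almost every $(\mu,K)$, the Bayes errors of the single features, the pairs and the full set determine the Bayes errors of all subsets. Thus $d(d+1)/2+1$ nonadaptive calls suffice.*

**Proof:** Rescaling a feature does not change $J$, so we normalize all problems to have $K_{ii}=1$ and $\mu_i\ge0$. The values $J(\{i\})=\mu_i^2$ determine $\mu$. We may assume all $\mu_i>0$. Put $c_{ij}=2\mu_i\mu_j/(\mu_i^2+\mu_j^2)$. Then

$$J(\{i,j\})=(\mu_i^2+\mu_j^2)\,\frac{1-c_{ij}K_{ij}}{1-K_{ij}^2}.$$

This is a quadratic equation for $K_{ij}$, whose other root is $(c_{ij}-K_{ij})/(1-c_{ij}K_{ij})$. So any problem with the same values on singletons and pairs has covariance $K^F$, obtained by taking the other root on some set $F$ of pairs.

A nonzero rational function vanishes only on a null set. It therefore suffices to show that for each $F\ne\emptyset$, the rational functions $\mu^TK^{-1}\mu$ and $\mu^T(K^F)^{-1}\mu$ of the parameters are different.

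Say $\{1,2\}\in F$. Take $\mu_1=2$, $\mu_2=1$, and $\mu_i=\eta^i$ for $i\ge3$. Take $K_{13}=t$ small, with all other correlations zero. As $\eta\to0$, every $c_{ij}$ tends to $0$ except $c_{12}=4/5$. With $s=1-t^2$, the two functions tend to

$$\frac{s+4}{s}\qquad\text{and}\qquad\frac{s+4/5}{s-16/25},$$

which are different functions of $s$. □

The exactness of the error rates is essential here.

**Theorem 5.4:** *Suppose Bayes errors are reported only to within some $\tau>0$. For any procedure making at most $\binom dm-2$ calls, there are a Gaussian problem and valid reports such that the output has error at least $\frac12-\tau$, while some $m$-set has error at most $\tau$.*

**Proof:** Identify a polynomial of degree at most $m$ in one variable with its vector of values at $1,\dots,d$. For an $m$-set $S$ let $q_S(t)=\prod_{i\in S}(t-i)$. Given an $m$-set $T$, choose a linear functional $\ell$ on these polynomials with $\ell(q_T)=0$, $\ell(1)=1$, and $\ell(q_S)\ne0$ for all other $m$-sets $S$. This is possible because neither $1$ nor any other $q_S$ is a multiple of $q_T$.

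Let $P$ be the orthogonal projection of $\mathbb R^d$ onto $V=\ker\ell$. Take $\mu=\lambda\mathbf 1$ and $K=I+\Lambda P$. As $\Lambda\to\infty$,

$$J(S)\to\lambda^2\operatorname{dist}^2(\mathbf 1_S,V|_S).$$

The distance is zero exactly when some polynomial $g$ of degree at most $m$ vanishes on $S$ and has $\ell(g)=1$. This fails if $S=T$ or $|S|>m$. It holds for every other $S$, since such an $S$ lies in an $m$-set different from $T$.

Choose $\lambda$ and then $\Lambda$ large. Reporting $\frac12$ for $|S|\le m$ and $0$ for $|S|>m$ is then valid on every set except $T$, whose error is at most $\tau$. Take $T$ to be an $m$-set that is neither called nor output under these reports. □

## 6. Approximate information

### 6.1 Inexact training

For polynomial losses and bounded problems, polynomially many calls still suffice when training is inexact. Let $\mathcal P(B,M)$ consist of the problems with $|w_S|\le B$ for all $S$, and with $R\le M$ on the ball of radius $3B$. A *$\tau$-accurate call* to $S$ returns any $w\in\mathbb R^S$ and $r$ such that

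$$|w|\le B,\qquad R(w)\le r_S+\tau,\qquad|r-R(w)|\le\tau.$$

A problem is now consistent if all the answers so far are $\tau$-accurate for it.

**Theorem 6.1:** *Let $L$ have degree $k$, let $0<\epsilon\le M$, and put $\tau=\epsilon^2/(4096\,k^4D^2M)$. On $\mathcal P(B,M)$, at most $D\log_2(16k^2DM/\epsilon)$ $\tau$-accurate calls determine every $r_S$ to within $\epsilon$.*

**Proof:** Put $\gamma=2k^2\sqrt{\tau M}=\epsilon/(32D)$, so that $\tau\le\gamma$. Suppose a call to $S$ returns $w$, and let $u\in\mathbb R^S$ with $|u|\le B$. The polynomial $p(t)=R(w+t(u-w))$ satisfies $0\le p\le M$ and $p\ge p(0)-\tau$ on $[-1,1]$. Markov's inequality gives $|p''|\le k^4M$ there. Taylor's formula at $t=\pm k^{-2}\sqrt{\tau/M}$ then gives

$$|\nabla R(w)\cdot(u-w)|\le\gamma.\tag{6.1}$$

Let $\mathcal K_0\subset\Pi_k$ consist of the polynomials bounded in absolute value by $M$ on the ball of radius $3B$. Start with $\mathcal K=\mathcal K_0$. After each call, intersect $\mathcal K$ with the slabs

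$$|\Psi(w)|\le2\gamma,\qquad|\nabla\Psi(w)\cdot(u-w)|\le2\gamma\quad(u\in\mathbb R^S,\ |u|\le B).\tag{6.2}$$

By (6.1) and the accuracy of $r$, the symmetric convex body $\mathcal K$ contains the difference of any two consistent risks. By Markov's inequality it also contains $\frac{2\gamma}{k^2M}\mathcal K_0$.

As long as two consistent problems have values of some $r_S$ that differ by more than $\epsilon$, call such an $S$. One of the two, with risk $R'$, has $|r_S'-r_S|>\epsilon/2$, where $r_S$ is the true value. The difference $\Psi=R'-R$ belongs to $\mathcal K$ before the call. If $r_S'>r_S$, then $\Psi(w)>\epsilon/2-\gamma$. If $r_S'<r_S$, let $u$ minimize $R'$ on $\mathbb R^S$. Convexity and (6.1) give

$$r_S'\ge R'(w)+\nabla R'(w)\cdot(u-w)\ge r_S-\gamma+\Psi(w)+\nabla\Psi(w)\cdot(u-w).$$

In either case, one of the functionals in (6.2) exceeds $\epsilon/8$ in absolute value at $\Psi$.

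Among the sections of $\mathcal K$ by level sets of this functional, the central one is the largest, by Brunn's theorem. Also, $\mathcal K$ contains the double cone over the central section with vertices $\pm\Psi$. So the slab retains at most the fraction $2\gamma D/(\epsilon/8)=\frac12$ of the volume of $\mathcal K$. After $n$ calls we therefore have $2^{-n}\ge\big(2\gamma/(k^2M)\big)^D$, which is the stated bound. □

### 6.2 Scaling the degree with the accuracy

An analytic loss on a bounded range behaves like a polynomial loss whose degree grows with the required accuracy. Suppose $L(t)=\sum_ja_jt^j$ for $|t|<\varrho$, and fix $B<\varrho$. For the logistic loss $\varrho=\pi$, and for the exponential loss $\varrho=\infty$. Consider the distributions with $|z|\le1$ for which each $w_S$ is unique and has norm at most $B$. Calls are exact. The determinant estimate below is of the kind used for greedy approximation by DeVore, Petrova and Wojtaszczyk (2013).

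**Theorem 6.2:** *For these problems and $0<\epsilon\le\frac12$, fewer than $2\binom{d+k}k$ calls determine every $r_S$ to within $\epsilon$. Here $k\le C\ln(1/\epsilon)$, and $C$ depends only on $L$ and $B$.*

**Proof:** Fix $b\in(B,\varrho)$. In the Hilbert sum of the spaces of symmetric tensors, let $\theta=(a_jb^jEz^{\otimes j})_{j\ge0}$. Then $\|\theta\|\le C_1$. For $|w|,|u|\le B$,

$$R(w)+\nabla R(w)\cdot(u-w)=\langle\theta,\ell_{w,u}\rangle,$$

where $\ell_{w,u}$ does not depend on the problem, and its $j$th component has norm at most $(1+2j)(B/b)^j$. Hence $\|\ell_{w,u}\|\le C_2$. Moreover, $\ell_{w,u}$ is within distance $\zeta_k$ of the $D$-dimensional space of components of order at most $k$, where $D=\binom{d+k}k$ and $\zeta_k$ decays geometrically. The quantities $C_1$, $C_2$ and $\zeta_k$ do not depend on $d$.

A call to $S$ shows that $\langle\theta,\ell_{w_S,u}\rangle=r_S$ for $u\in\mathbb R^S$. Choose calls as in Theorem 6.1. At the $t$th call, some previously consistent problem $\theta'$ has $|r_S'-r_S|>\epsilon/2$. Take $u=w_S$ if $r_S'>r_S$, and otherwise let $u$ be the minimizer for $\theta'$. By convexity, $\ell_t=\ell_{w_S,u}$ satisfies $|\langle\theta'-\theta,\ell_t\rangle|>\epsilon/2$. But $\theta'-\theta$ is orthogonal to $\ell_1,\dots,\ell_{t-1}$. So $\ell_t$ is at distance at least $\delta=\epsilon/(4C_1)$ from their span.

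Suppose there are $2D$ calls. The Gram matrix of $\ell_1,\dots,\ell_{2D}$ then has determinant at least $\delta^{4D}$. Its $D$ largest eigenvalues sum to at most $2DC_2^2$, and the others sum to at most $2D\zeta_k^2$. By the inequality of arithmetic and geometric means, the determinant is at most $(4C_2^2\zeta_k^2)^D$. Thus $\zeta_k\ge\delta^2/(2C_2)$, which is false for a suitable $k\le C\ln(1/\epsilon)$. □

In Theorems 6.1 and 6.2, a best $m$-set of any consistent problem has true risk within $2\epsilon$ of the optimum.

### 6.3 Example: choosing 20 of 100 features

For $d=100$ and $m=20$, Theorem 1.1 gives the following numbers of trainings for exact selection.

| Criterion | Necessary | Sufficient |
|---|---|---|
| Square loss, or Bayes error of $N(\pm\mu,K)$ | 99 | 101 |
| Quartic loss, regular problems | 39,213 | 676,901 |
| Quartic loss, all problems | 39,213 | 4,598,126 |
| Hinge, logistic or exponential loss | $\binom{100}{20}\approx5.4\times10^{20}$ | $\binom{100}{20}$ |
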